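\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\large On Maximal Sets in Minimax Detection of Gaussian Stochastic
Sequences: Short Proofs and a Correction}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A Gaussian sequence with uncertain mean and covariance matrix is tested against
white noise at a fixed false alarm probability. A theorem of Burnashev states
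that an explicit set $\cF_0$ is the largest set of alternatives having the same
miss exponent as a given nominal alternative, both for arbitrary detectors and
for the likelihood ratio detector. We give a short proof, under a weaker
assumption, that $\cF_0$ has this exponent. The maximality statement is false:
we give counterexamples for both classes of detectors, so the theorem cannot be
proved as stated. We prove two corrected versions. In the first, the alternative
may vary between independent repetitions of the experiment, and both maximal
sets are exactly $\cF_0$. In the second, the original problem is kept, and the
true maximal set for the likelihood ratio detector is found. For arbitrary
detectors the original problem has no largest set whenever the exponent is
positive and finite.
\end{abstract}

\section{Introduction and the Main Results}

\subsection{Problem Setting}

A \emph{pair} $G=(b,V)$ consists of a vector $b\in\R^n$ and a symmetric positive
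definite $n\times n$ matrix $V$. Let $P=\cN(0,I)$ and $Q_G=\cN(b,V)$, with
densities $p$ and $q_G$. Given a set $\cS$ of pairs, we observe $y\in\R^n$ and
test
\[
\mathcal H_0\colon y\sim P
\qquad\text{against}\qquad
\mathcal H_1\colon y\sim Q_G,\quad G\in\cS .
\]
Fix $0<\alpha<1$. A decision set $\cD$ in favor of $\mathcal H_0$ has
\emph{level} $\alpha$ if $P(\cD)\ge1-\alpha$. The minimax miss probability is
\[
\beta(\cS)=\inf_{\cD:\,P(\cD)\ge1-\alpha}\ \sup_{G\in\cS}Q_G(\cD).
\]

For each $n$ a nominal pair $F_n=(a_n,M_n)\ne(0,I)$ is given. We usually omit
the index $n$ and write $\beta(F)$ for $\beta(\{F\})$. The likelihood ratio
detector (LR-detector) has the decision set
\[
\cD_{\LR}=\{r\ge\gamma\},\qquad r=\ln(p/q_F),\qquad P(\cD_{\LR})=1-\alpha .
\]
The threshold $\gamma$ exists because $r$ is a nonconstant polynomial. Put
$\beta_{\LR}(\cS)=\sup_{G\in\cS}Q_G(\cD_{\LR})$. If $F\in\cS$, then
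\begin{equation}\label{chain}
\beta(F)\le\beta(\cS)\le\beta_{\LR}(\cS).
\end{equation}

\begin{definition}\label{def1}
Let $\kappa=-\lim n^{-1}\ln\beta(F_n)$. A sequence of sets $\cS_n\ni F_n$ is
\emph{replaceable} if $-n^{-1}\ln\beta(\cS_n)\to\kappa$. It is
\emph{LR-replaceable} if $-n^{-1}\ln\beta_{\LR}(\cS_n)\to\kappa$.
\end{definition}

For $\epsilon\ge0$ introduce
\[
\rho(G)=\E_P\frac{q_G}{q_F}=\E_{Q_G}e^{r},\qquad
\cF_0(\epsilon)=\{G:\ \rho(G)\le e^{\epsilon}\}.
\]
Since $\rho(F)=1$, we have $F\in\cF_0(\epsilon)$. Burnashev \cite{B22} defines
$\cF$ and $\cF^{\LR}$ as the largest replaceable and LR-replaceable sequences.
The main result of that paper \cite[Theorem 1]{B22} is
\begin{equation}\label{claim}
\cF=\cF^{\LR}=\cF_0(o(n)).
\end{equation}
This statement has two parts. The ``inner bound'' says that $\cF_0(\epsilon_n)$
is replaceable and LR-replaceable whenever $\epsilon_n=o(n)$. The ``outer
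bound'' says that a sequence with either property lies, for large $n$, in some
such $\cF_0(\epsilon_n)$. The version of \eqref{claim} with zero means appeared
in \cite{B21}. Earlier, Zhang and Poor \cite{ZP} studied the condition
$\rho\le1$, which they called dominance, in robust detection of stationary
Gaussian signals.

We prove the inner bound in full. We do not prove the outer bound, because it is
false. We disprove it and establish correct statements in its place.

\subsection{Assumptions}

Where indicated, we use two assumptions on the nominal pairs.

\medskip
\textbf{I.} The limit $\kappa\in[0,\infty]$ exists.

\textbf{II.} The operator norm satisfies $\|M_n^{-1}\|=o(n)$.
\medskip

Assumption I is already part of the definitions in \cite{B22}. That paper also
requires, for the eigenvalues $\lambda_i$ of the admissible covariance matrices,
that
\begin{equation}\label{old}
\frac1n\sum_i\Bigl(\ln\lambda_i+\frac1{\lambda_i}-1\Bigr)\ \text{converge},\qquad
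\sum_i\Bigl|\frac1{\lambda_i}-1\Bigr|^{1+\delta}=O(n)
\end{equation}
for some $\delta>0$, the second condition holding uniformly. It gives
$\|M_n^{-1}\|=O(n^{1/(1+\delta)})$, so II is weaker than \eqref{old}. The size
of the means is not restricted.

\subsection{Main results}

We first make $\cF_0$ explicit. For $s\ge0$ and $G=(b,V)$ put
$\rho_s(G)=\E_{Q_G}e^{sr}$, so that $\rho_1=\rho$, and
\begin{gather*}
B_s=V^{-1}+s(I-M^{-1}),\qquad h_s=V^{-1}b-sM^{-1}a,\\
K_s=(b,V^{-1}b)-s(a,M^{-1}a)-(h_s,B_s^{-1}h_s).
\end{gather*}
The function $q_Ge^{sr}$ is a constant multiple of
$\exp\{-(y,B_sy)/2+(h_s,y)\}$. If $B_s$ is not positive definite, then
$\rho_s(G)=\infty$. Otherwise, completing the square gives
\begin{equation}\label{formula}
\rho_s(G)^2=\frac{(\det M)^s\,e^{-K_s}}{\det V\,\det B_s}.
\end{equation}
For $s=1$ this is the function $f$ of \cite{B22}. Thus $\cF_0(o(n))$ is the set
described there.

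\begin{theorem}[inner bound]\label{th1}
Assume \textup{I} and \textup{II}, and let $0\le\epsilon_n=o(n)$. Then
$\cF_0(\epsilon_n)$ is replaceable and LR-replaceable.
\end{theorem}

Write $\one=(1,\dots,1)\in\R^n$.

\begin{theorem}[failure of the outer bound]\label{th2}
Let $0\le\epsilon_n=o(n)$.

\textup{(a)} Assume \textup{I}, \textup{II} and $0<\kappa<\infty$. There are
pairs $G_n=(b_n,\nu I)$, with $\nu>0$ constant, such that
$\cF_0(\epsilon_n)\cup\{G_n\}$ is replaceable, although
\[
Q_{G_n}(\cD_{\LR})\ge1-\alpha,\qquad \rho(G_n)\ge e^{\kappa n-o(n)} .
\]
Moreover, no replaceable sequence contains every replaceable sequence for all
large $n$.

\textup{(b)} Let $F_n=(\one,I)$ and $G_n=(4\cdot\one,9I)$. Then
$\cF_0(\epsilon_n)\cup\{G_n\}$ is LR-replaceable, although $\rho(G_n)=e^n$.
\end{theorem}

\begin{remark}
The matrices $\nu I$ and $9I$ satisfy \eqref{old}. Hence the two-element sets
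$\{F_n,G_n\}$ meet the assumptions of \cite{B22} whenever $F_n$ does. Also,
$\ln\rho(G_n)$ grows at least linearly, so the $o(n)$ enlargement allowed in
\cite[Remarks 2 and 3]{B22} does not absorb these pairs.
\end{remark}

The first correction keeps the set $\cF_0$ and changes the requirement. Fix $n$
and observe $k$ independent vectors $y^{(1)},\dots,y^{(k)}\in\R^n$. Under
$\mathcal H_0$ their joint law is $P^k$. Under $\mathcal H_1$ it is
$Q_{\mathbf G}=Q_{G_1}\times\dots\times Q_{G_k}$, with an arbitrary string
$\mathbf G\in\cS^k$. Let $N(\mathbf G)$ be the number of indices $j$ with
$G_j\ne F$. Let $\beta_k$ be the least miss probability at level $\alpha$ for
$P^k$ against $Q_F^k$.

\begin{definition}\label{def2}
A set $\cS\ni F$ is \emph{$\epsilon$-stable} if there are sets $\cD_k$ with
$P^k(\cD_k)\ge1-\alpha$ such that, uniformly in $\mathbf G\in\cS^k$,
\begin{equation}\label{stable}
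Q_{\mathbf G}(\cD_k)\le\beta_k\,e^{\epsilon N(\mathbf G)+o(k)},\qquad k\to\infty .
\end{equation}
It is \emph{$\epsilon$-LR-stable} if this holds for
$\cD_k=\{\sum_jr(y^{(j)})\ge\gamma_k\}$, where $P^k(\cD_k)=1-\alpha$.
\end{definition}

Thus each departure from the nominal pair may cost a factor $e^\epsilon$.

\begin{theorem}[equality under repetition]\label{th3}
For every $n$, $F$ and $\epsilon\ge0$, the largest $\epsilon$-stable set and the
largest $\epsilon$-LR-stable set exist, and both equal $\cF_0(\epsilon)$.
\end{theorem}

With $\epsilon=o(n)$, this is \eqref{claim} with Definition~\ref{def2} in place
of Definition~\ref{def1}. Neither I nor II is needed.

The second correction keeps Definition~\ref{def1} and changes the set. Put
\[
J(G)=\sup_{s\ge0}\,[s\gamma-\ln\rho_s(G)],\qquad
\cF_*(\epsilon)=\Bigl\{G:\ \inf_{s\ge0}e^{(1-s)\gamma}\rho_s(G)\le e^\epsilon\Bigr\}.
\]

\begin{theorem}[maximal set for the LR-detector]\label{th4}
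There is an absolute constant $c>0$ such that, for all $n$, $F$ and $G$,
\begin{equation}\label{sharp}
c\,(1+J(G))^{-4}e^{-J(G)}\le Q_G(\cD_{\LR})\le e^{-J(G)} .
\end{equation}
If \textup{I} and \textup{II} hold and $\kappa<\infty$, then $\cS_n\ni F_n$ is
LR-replaceable if and only if $\cS_n\subseteq\cF_*(\epsilon_n)$ for some
$\epsilon_n=o(n)$.
\end{theorem}

So $\cF^{\LR}=\cF_*(o(n))$, and $\cF_0$ is the part of this set obtained by
using only $s=1$.

\begin{remark}
Several ideas below come from earlier work. The change of measure in
Theorem~\ref{th1} is that of \cite{B22,B21}. The simplification is that one
variance estimate replaces the entropy bound, the fractional moment inequality
and the Gaussian tail bound used in \cite{B22}.

The mixture in the proof of Theorem~\ref{th3} is also adapted from
\cite{B22,B21}. Differentiating along a mixture is the standard way to
characterize the reverse information projection \cite{Li,LRR}. For $\epsilon=0$,
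Theorem~\ref{th3} is a Gaussian form of Stein's lemma for arbitrarily varying
sources \cite{FS,BHLP}.

Theorem~\ref{th4} uses Cram\'er's tilting method. For independent identically
distributed observations on a finite alphabet, the exponent of a mismatched
LR-detector is given in \cite{BG}. Here we need a bound that is uniform over all
Gaussian alternatives and dimensions.
\end{remark}

Section 2 contains two elementary lemmas, Section 3 the proofs of the theorems,
and Section 4 examples. The Appendix is needed only for Theorem~\ref{th4}.

\section{Auxiliary Results}

Markov's inequality gives, for every pair $G$, every $s\ge0$ and every $t$,
\begin{equation}\label{markov}
Q_G(r\ge t)\le e^{-st}\rho_s(G).
\end{equation}
For lower bounds we use the usual typical set argument for Stein's lemma. Put
$c_\alpha=\sqrt{2/(\alpha(1-\alpha))}$.

\begin{lemma}\label{lem1}
Let $g$ be a positive function such that $\ell=\ln(p/g)$ has mean $\mu$ and
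finite variance $\tau^2$ under $P$. The \emph{typical set}
$T=\{|\ell-\mu|\le c_\alpha\tau\}$ satisfies $P(T^c)\le\alpha(1-\alpha)/2$.
Every set $\cD$ of level $\alpha$ satisfies
\[
\int_{\cD}g\ge\frac{1-\alpha}2\,e^{-\mu-c_\alpha\tau}.
\]
If $P(\ell\ge t)=1-\alpha$, then $|t-\mu|\le c_\alpha\tau$.
\end{lemma}

\begin{proof}
The first claim is Chebyshev's inequality. It gives
$P(\cD\cap T)\ge(1-\alpha)/2$, and $g\ge pe^{-\mu-c_\alpha\tau}$ on $T$. It also
shows that $T$ meets both $\{\ell\ge t\}$ and $\{\ell<t\}$.
\end{proof}

Let $D_G$ and $\sigma_G^2$ be the mean and the variance of $\ln(p/q_G)$ under
$P$. Thus $D_G$ is the Kullback--Leibler divergence $D(P\|Q_G)$. Write $D=D_F$
and $\sigma=\sigma_F$.

\begin{lemma}\label{lem2}
For $G=(b,V)$ and $L=\max\{1,\|V^{-1}\|\}$ we have $\sigma_G^2\le2LD_G$ and
$L\le4D_G+2$.
\end{lemma}

\begin{proof}
After a rotation, $V^{-1}$ is diagonal with entries $x_i\le L$. Then
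$2\ln(p/q_G)=\sum_i[x_i(y_i-b_i)^2-y_i^2-\ln x_i]$, so
\begin{equation}\label{moments}
2D_G=\sum_i\bigl[x_i-1-\ln x_i+x_ib_i^2\bigr],\qquad
\sigma_G^2=\sum_i\bigl[\tfrac12(x_i-1)^2+x_i^2b_i^2\bigr].
\end{equation}
For $0<x\le L$ we have $x-1-\ln x=\int_1^x\frac{t-1}{t}\,dt\ge(x-1)^2/(2L)$.
Comparing the sums term by term gives the first bound. The second follows from
$2D_G\ge L-1-\ln L\ge L/2-1$.
\end{proof}

\section{Proofs of the Theorems}

\subsection{``Inner bound'': proof of Theorem \ref{th1}}

By Lemma~\ref{lem2} and II, $\sigma\le\sqrt{2LD}=o(n+D)$. By Lemma~\ref{lem1}
and \eqref{markov},
\[
\frac{1-\alpha}2\,e^{-D-c_\alpha\sigma}\le\beta(F)\le e^{-\gamma}
\le e^{-D+c_\alpha\sigma}.
\]
Hence $n-\ln\beta(F)$, $n+\gamma$ and $n+D$ are asymptotically equivalent. So,
whether $\kappa$ is finite or not,
\begin{equation}\label{limits}
\lim\gamma/n=\lim D/n=\kappa .
\end{equation}
Now \eqref{markov} gives
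$\beta_{\LR}(\cF_0(\epsilon_n))\le e^{\epsilon_n-\gamma}$, and \eqref{chain}
completes the proof.\qed

\subsection{Failure of the ``outer bound'': proof of Theorem \ref{th2}}
\label{secfail}

(a) We first show that, for any constant $\nu>0$ and any pairs
$G_n=(b_n,\nu I)$,
\begin{equation}\label{adjoin}
D_{G_n}\ge\kappa n\ \text{for all }n\quad\Longrightarrow\quad
\cF_0(\epsilon_n)\cup\{G_n\}\ \text{is replaceable}.
\end{equation}
Let $\cD$ be the intersection of the typical sets for $g=q_F$ and $g=q_{G_n}$.
It has level $\alpha$. By Lemma~\ref{lem2}, $\sigma_{G_n}=o(D_{G_n})$. Hence,
for all $H\in\cF_0(\epsilon_n)$,
\[
Q_H(\cD)\le e^{\epsilon_n-D+c_\alpha\sigma}=e^{-\kappa n+o(n)},\qquad
Q_{G_n}(\cD)\le e^{-D_{G_n}+c_\alpha\sigma_{G_n}}\le e^{-\kappa n+o(n)} .
\]
Together with \eqref{chain}, this proves \eqref{adjoin}.

Choose $\nu\in(0,1)$ with $\ln\nu+1/\nu-1\ge2\kappa$. By \eqref{moments}, the
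hypothesis of \eqref{adjoin} then holds for \emph{every} choice of $b_n$. On the
other hand, the average of $Q_{(b,\nu I)}$ over $b\sim\cN(0,(1-\nu)I)$ is $P$.
Therefore, for each set $\cD$ of level $\alpha$,
\begin{equation}\label{average}
Q_{(b,\nu I)}(\cD)\ge1-\alpha\quad\text{for some }b .
\end{equation}
Take $b_n$ given by \eqref{average} for $\cD=\cD_{\LR}$. Then \eqref{markov} and
\eqref{limits} give $\rho(G_n)\ge(1-\alpha)e^\gamma=e^{\kappa n-o(n)}$.

Finally, let $\cS_n$ be replaceable. Since $\beta(\cS_n)\to0$, relation
\eqref{average} shows that $\cS_n$ omits some pair $(b_n',\nu I)$ for every
large $n$. Yet $\cF_0(0)\cup\{(b_n',\nu I)\}$ is replaceable by \eqref{adjoin}.

(b) Here $r=n/2-\sum_iy_i$, $\kappa=1/2$ and $\gamma=n/2+o(n)$. For
$G=(t\one,\nu I)$, the variable $r$ is normal under $Q_G$, and
\begin{equation}\label{scalar}
\ln\rho_s(G)=n\bigl[s(1/2-t)+s^2\nu/2\bigr].
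\end{equation}
For $t=4$ and $\nu=9$ this gives $\rho(G_n)=e^n$. But \eqref{markov} with
$s=4/9$ gives $Q_{G_n}(\cD_{\LR})\le e^{-8n/9+o(n)}$. Since $8/9>\kappa$, the
claim follows from Theorem~\ref{th1}.\qed

\subsection{Both bounds under repetition: proof of Theorem \ref{th3}}

In this subsection $n$ is fixed and $k\to\infty$. Lemma~\ref{lem1} in $\R^{nk}$,
together with $\beta_k\le e^{-\gamma_k}$, shows that $\gamma_k$ and
$-\ln\beta_k$ both equal $kD+O(\sqrt k)$.

\emph{Inner bound.} For $\mathbf G\in\cF_0(\epsilon)^k$, Markov's inequality and
$\rho(F)=1$ give
\[
Q_{\mathbf G}\Bigl(\sum_jr(y^{(j)})\ge\gamma_k\Bigr)
\le e^{-\gamma_k}\prod_j\rho(G_j)
\le\beta_k\,e^{\epsilon N(\mathbf G)+O(\sqrt k)} .
\]
So $\cF_0(\epsilon)$ is $\epsilon$-LR-stable, and therefore $\epsilon$-stable.

\emph{Outer bound.} Let $G\ne F$ belong to an $\epsilon$-stable set. Fix
$\delta>0$ and put
\[
Z=e^{-\epsilon}\frac{q_G}{q_F},\qquad
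g_k=\prod_{j=1}^k\bigl(q_F+\delta e^{-\epsilon}q_G\bigr)(y^{(j)}).
\]
The function $\ln(1+\delta Z)$ grows at most quadratically, so it has finite
variance under $P$. We bound the integral of $g_k$ from below by
Lemma~\ref{lem1}. We bound it from above by expanding the product and applying
\eqref{stable} to each term. This gives
\[
e^{-kD+k\E_P\ln(1+\delta Z)-O(\sqrt k)}\le\int_{\cD_k}g_k
\le(1+\delta)^ke^{-kD+o(k)} .
\]
Letting $k\to\infty$, we obtain
\begin{equation}\label{key}
\E_P\ln(1+\delta Z)\le\ln(1+\delta).
\end{equation}
Divide by $\delta$ and let $\delta\downarrow0$. Fatou's lemma gives
$\E_PZ\le1$, that is, $G\in\cF_0(\epsilon)$.\qed

\begin{remark}
This argument locates the gap in \cite{B22}. Inequality (47) of the arXiv
version is \eqref{key} with a reparametrized $\delta$. There it is inferred from
bounds on the miss probability for a single observed vector. Those bounds carry
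an error term that does not vanish as $\delta\downarrow0$. The term is omitted
in (47), and the proof then divides by $\delta$ and lets $\delta\downarrow0$
with $n$ fixed. Above, the limit in $k$ removes the error before the division.
\end{remark}

\subsection{The LR-detector: proof of Theorem \ref{th4}}

We use the following estimate, proved in the Appendix.

\begin{lemma}\label{lem3}
Let $Y$ be a polynomial of degree at most two in a Gaussian vector, with mean
$0$ and variance $\tau^2>0$. Then
\[
\Pr(Y>0)\ge1/60,\qquad \Pr(0\le Y\le1)\ge60^{-4}(1+8\tau^2)^{-2}.
\]
\end{lemma}

The upper bound in \eqref{sharp} is \eqref{markov}. For the lower bound put
$X=r-\gamma$, $J=J(G)$ and $\psi(s)=\E_{Q_G}e^{sX}$. The function $\psi$ is
smooth on the open interval where $B_s$ is positive definite, and infinite
elsewhere. This interval contains $0$. By Fatou's lemma $\psi$ is lower
semicontinuous. Also $\psi(s)\to\infty$ as $s\to\infty$, because $Q_G$ is
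equivalent to $P$ and so $Q_G(X>0)>0$. Hence $\psi$ attains its minimum $e^{-J}$
over $[0,\infty)$ at a point $s$ of that interval.

If $s=0$, then $J=0$ and $\E_{Q_G}X=\psi'(0)\ge0$. Lemma~\ref{lem3}, applied to
$X-\E_{Q_G}X$, gives $Q_G(X\ge0)\ge1/60$.

If $s>0$, put $Y=sX$ and $dR=e^{Y+J}dQ_G$. Then $R$ is a nondegenerate Gaussian
law, and $\E_RY=0$ because $\psi'(s)=0$. Thus $\ln(dR/dQ_G)$ has mean $J$ under
$R$. Lemma~\ref{lem2}, in affine coordinates in which $R$ is standard, gives
$\Var_RY\le2J(4J+2)$. By Lemma~\ref{lem3},
\[
Q_G(X\ge0)=e^{-J}\E_R\bigl[e^{-Y};\,Y\ge0\bigr]
\ge e^{-J-1}R(0\le Y\le1)\ge c\,(1+J)^{-4}e^{-J}.
\]
This proves \eqref{sharp}.

Now let $J_n=\inf_{G\in\cS_n}J(G)$. By \eqref{sharp},
\[
J_n\le-\ln\beta_{\LR}(\cS_n)\le J_n+4\ln(1+J_n)-\ln c .
\]
In view of \eqref{chain}, $\cS_n$ is LR-replaceable if and only if
$\liminf J_n/n\ge\kappa$. By \eqref{limits}, this means that
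$\gamma-J_n\le\epsilon_n$ for some $\epsilon_n=o(n)$. It remains to note that
$\cF_*(\epsilon)=\{G:\gamma-J(G)\le\epsilon\}$.\qed

\section{Examples. Particular cases}

\subsection{Unknown mean, known covariance matrix}

Let $F=(\one,I)$ and $G=(-\one,I)$. The two-sided decision set
$\{|\sum_iy_i|\le\sqrt{n/\alpha}\}$ has level $\alpha$. Its probability is
$e^{-n/2+o(n)}$ under both $Q_F$ and $Q_G$, so $\{F,G\}$ is replaceable.
However, $\rho(G)=e^{2n}$ by \eqref{scalar}. This example alone contradicts
\eqref{claim}.

\subsection{Known mean, unknown covariance matrix}

Let $F=(0,2I)$ and $G=(0,I/2)$. By \eqref{moments},
\[
2D_G/n=1-\ln2>\ln2-1/2=2\kappa .
\]
So $\{F,G\}$ is replaceable by \eqref{adjoin}, whereas $\rho(G)=(8/5)^{n/2}$ by
\eqref{formula}. Hence the outer bound for zero means in
\cite[Theorem 1]{B21} fails too.

\subsection{Unknown mean and covariance matrix}

Let $F=(\one,I)$ and $G=(t\one,\nu I)$, with $t$ and $\nu$ constant. The three
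notions identified in \eqref{claim} give three different regions:
\begin{align*}
G\in\cF_0(o(n))&\iff t\ge(1+\nu)/2,\\
\{F,G\}\ \text{is LR-replaceable}&\iff t\ge\sqrt\nu,\\
\{F,G\}\ \text{is replaceable}&\iff \ln\nu+(1+t^2)/\nu\ge2 .
\end{align*}
The first line is \eqref{scalar} with $s=1$. The second follows from
Theorem~\ref{th4}, since \eqref{scalar} gives
$J(G)=n\max\{t,0\}^2/(2\nu)+o(n)$. The condition in the third line is
$D_G\ge n/2$. It is sufficient by \eqref{adjoin} and necessary by
Lemmas~\ref{lem1} and~\ref{lem2}.

\section*{Appendix. Proof of Lemma \ref{lem3}}

After diagonalization, $Y=\sum_i[u_i(\xi_i^2-1)+v_i\xi_i]$ with
$\xi\sim\cN(0,I)$, and $\tau^2=\sum_i(2u_i^2+v_i^2)$. We start with the standard
fourth moment argument. The fourth cumulant of $Y$ is
$48\sum_i(u_i^4+u_i^2v_i^2)\le12\tau^4$, so $\E Y^4\le15\tau^4$. H\"older's
inequality $\tau^6\le(\E|Y|)^2\,\E Y^4$ and the Cauchy--Schwarz inequality give
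\[
\frac{\tau}{2\sqrt{15}}\le\frac12\E|Y|=\E[Y;\,Y>0]\le\tau\sqrt{\Pr(Y>0)} .
\]
Hence $\Pr(Y>0)\ge1/60$. In the same way $\Pr(Y<0)\ge1/60$.

Next we use the Gaussian Poincar\'e inequality \cite[Theorem 3.20]{BLM}: for a
bounded continuously differentiable function $f$ on $\R^n$,
\[
\Var f(\xi)\le\E\|\nabla f(\xi)\|^2 .
\]
Let $\phi(x)$ equal $0$ for $x\le0$, $3x^2-2x^3$ on $[0,1]$, and $1$ for
$x\ge1$. Then $|\phi'|\le3/2$. Put $w=\Pr(0\le Y\le1)$. A variance is half the
mean squared difference of two independent copies, so
\[
\Var\phi(Y)\ge\Pr(Y<0)\Pr(Y>1)\ge\frac1{60}\Bigl(\frac1{60}-w\Bigr).
\]
By the triangle inequality, the $L^2$ norm of
$\|\nabla Y\|^2=\sum_i(2u_i\xi_i+v_i)^2$ is at most
$\sqrt3\sum_i(4u_i^2+v_i^2)\le2\sqrt3\,\tau^2$. The Poincar\'e and
Cauchy--Schwarz inequalities therefore give
\[
\Var\phi(Y)\le\tfrac94\E\bigl[\|\nabla Y\|^2;\,0\le Y\le1\bigr]
\le8\tau^2\sqrt w .
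\]
Combining the two estimates and using $w\le\sqrt w$, we get
$60^{-2}\le(1+8\tau^2)\sqrt w$.\qed

\end{document}
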